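# THE COMPLEXITY OF DYNAMIC DISCOUNTING IN COUNTERFACTUAL REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Discounted CFR (DDCFR) treats the choice of discounting weights as a Markov decision process and trains an agent for it on a few small games. We ask how hard this process is to solve, and how many training games it needs. An untuned scheme guarantees exploitability $O(T^{-1/2})$ after $T$ iterations. We prove that improving on this rate is NP-hard, even on one fixed game tree, and even when some scheme is promised to reach $O(T^{-6})$. Neither exponent can be improved. The same gap appears statistically. On that tree, $\Theta(T^2)$ training games are necessary and sufficient to compete with the best schedule, and tuning a single hyperparameter already requires $\Omega(T)$ games. The lower bounds apply to agents that observe exact exploitabilities at runtime. They follow from a simulation theorem: a game of constant size can make DDCFR run a program on its own discount factors, and then converge quickly or slowly according to the result.

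## 1 INTRODUCTION

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) is the standard method for solving two-player zero-sum imperfect-information games. Its speed depends heavily on how past iterations are discounted. Discounted CFR (DCFR) (Brown & Sandholm, 2019) controls this with three hyperparameters.

Xu et al. (2024) proposed to learn these hyperparameters. In their DDCFR framework, an agent watches the exploitability, resets the hyperparameters during the run, and is rewarded for the final accuracy. An agent trained on four small games outperformed DCFR on much larger ones. Hand-designed schedules later did better still (Zhang et al., 2024). The theory in both works gives a single $O(T^{-1/2})$ bound for a whole range of schemes, so it says nothing about choosing among them.

We study that choice. When an excellent discounting scheme exists, can it be found, either by computation or from training games? In the worst case it cannot, and keeping the games small does not help. There is a game tree of constant size on which tuning the solver is NP-hard, although a linear program of constant size solves each game on it.

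Our contributions are as follows. (i) We determine the worst-case approximability of DDCFR's decision process: it is NP-hard to beat the untuned rate $T^{-1/2}$ when $T^{-6}$ is attainable. (ii) We show that the number of training games needed is $\Theta(T^2)$. (iii) We confirm the premise of DDCFR, with games in which one change of one hyperparameter beats every fixed scheme by the same gap.

## 2 PRELIMINARY

### 2.1 Notations

Games are finite, two-player and zero-sum, with perfect recall. We write $x$ and $y$ for the players' **sequence-form strategies**, and $U(x,y)$ for the expected utility of player 1. A game has $|\mathcal I|$ information sets, at most $|\mathcal A|$ actions at each, and utility range $\Delta$. A **game tree** specifies everything except the utilities. We use $[a]^+=\max(a,0)$, $[a]^-=\max(-a,0)$ and $\operatorname{clip}(a)=\min([a]^+,1)$.

### 2.2 Dynamic Discounted CFR

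We use the action space and the alternating updates with which Xu et al. (2024) run DDCFR. The first strategies $x^1,y^1$ are uniform. Iteration $t$ has two **turns**. In turn $2t-1$, player 1 computes instantaneous counterfactual regrets $r^t$ at $(x^t,y^t)$ and obtains $x^{t+1}$. In turn $2t$, player 2 does so at $(x^{t+1},y^t)$ and obtains $y^{t+1}$.

For $t\ge2$ the agent chooses an **action** $(\alpha_t,\beta_t,\gamma_t)\in[0,5]\times[-5,0]\times[0,5]$, which determines

$$d_t^+=\frac{(t-1)^{\alpha_t}}{(t-1)^{\alpha_t}+1},\qquad d_t^-=\frac{(t-1)^{\beta_t}}{(t-1)^{\beta_t}+1},\qquad w_t=\Big(\frac t{t-1}\Big)^{\gamma_t}w_{t-1},$$

with $w_1=1$. Thus $0\le d_t^-\le\frac12\le d_t^+\le1$ and $w_{t-1}\le w_t\le t^5$. At each information set, $R^1=r^1$ and

$$R^t=\phi_t(R^{t-1})+r^t,\qquad \phi_t(R)=d_t^+[R]^+-d_t^-[R]^-.$$

The next local strategy $\sigma^{t+1}$ is proportional to $[R^t]^+$, and is uniform if that vector is zero. In particular,

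$$\langle[R^{t-1}]^+,r^t\rangle=0.\tag{1}$$

Let $\bar x^t,\bar y^t$ be the averages of the first $t$ iterates with weights $w_1,\dots,w_t$. Their **exploitability** is

$$E_t=\tfrac12\big(\max_xU(x,\bar y^t)-\min_yU(\bar x^t,y)\big).$$

The agent's **reward** is $\log(E_1/E_T)$, where we assume $E_1>0$.

A **policy** chooses the action of iteration $t$ from the iterates so far and $E_1,\dots,E_{t-1}$, in any way and possibly at random. This includes the agents of Xu et al. (2024), which may also hold an action for several iterations. A **schedule** is an action sequence chosen in advance. A **fixed scheme** is a constant schedule, that is, an instance of DCFR. All arithmetic is exact.

## 3 THE LIMITS OF LEARNED DISCOUNTING

### 3.1 Theoretical Results

The baseline is the usual guarantee, which we verify for our update order in Appendix D.

**Proposition 1.** *In every game, the fixed scheme $(1,0,1)$ has $E_T\le2\Delta|\mathcal I|\sqrt{|\mathcal A|/T}$.*

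At the other extreme, the first iterate keeps a share of at least $T^{-6}$ in the average. Hence $E_T=\Omega(T^{-6})$ whenever uniform play loses a constant against an equilibrium strategy. The value of learning lies between these two rates.

Theorems 1, 3 and 4 concern one game tree $\Gamma$, independent of $T$, with rational utilities in $[-1,1]$. In them, $c$ and $C$ are positive absolute constants and $T$ is sufficiently large.

**Theorem 1.** *Given utilities on $\Gamma$ and a horizon $T$ in unary, it is NP-hard to distinguish the following cases.*

- *Yes: $E_T\le CT^{-6}$ for some fixed scheme $(\alpha,0,5)$ with $\alpha\in[1,5]$, and also for some schedule $(\alpha_t,0,5)$ with all $\alpha_t\in\{1,5\}$.*
- *No: $E_T\ge cT^{-1/2}$ for every action sequence.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a rational schedule with $E_T<cT^{-1/2}$ on every Yes instance.*

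The hardness therefore covers tuning the single number $\alpha$ in DCFR, choosing between two discrete actions, and optimizing over all policies. These games have $E_1=\Theta(1)$, so the optimal reward is NP-hard to approximate within any factor below $12$.

The utilities in Theorem 1 have $\operatorname{poly}(T)$ bits. If the tree may grow, long numbers are unnecessary.

**Theorem 2.** *For games whose utilities are integers of polynomial magnitude, with $T$ in unary, it is NP-hard to approximate the least attainable $E_T$ within a factor $cT^5$, for some constant $c>0$.*

Next, let a **learner** be any rule that maps independently sampled training games to a policy. It sees the full description of each training game and has unlimited computing time.

**Theorem 3.** *(a) Let $1\le k\le T/30$. For every learner using at most $kT/300$ training games, there is a distribution over games on $\Gamma$ with two properties.*

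- *One schedule has $E_T\le CT^{-6}$ on every game in the support. It takes at most $k$ distinct values, so it is a fixed scheme when $k=1$.*
- *The learned policy has $E_T\ge cT^{-1/2}$ on a fresh game with probability at least $0.45$, over training and testing.*

*(b) For every distribution over games on $\Gamma$, $O((T^2+\log(1/\delta))/\varepsilon^2)$ training games suffice to select, with probability $1-\delta$, a schedule whose expected normalized reward $\operatorname{clip}\big(\log(E_1/E_T)/(6\log T)\big)$ is within $\varepsilon$ of the best schedule's.*

The normalized rewards in the two cases of (a) are at least $1-o(1)$ and at most $\frac1{12}+o(1)$. So $\Theta(T^2)$ games are necessary and sufficient for a small constant accuracy.

**Theorem 4.** *For each large $T$ there is a game on $\Gamma$ in which every fixed scheme has $E_T\ge cT^{-1/2}$, while the schedule $(\alpha_t,0,5)$ with $\alpha_t=1$ for $t\le5$ and $\alpha_t=5$ afterwards has $E_T\le CT^{-6}$.*

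The difficulty comes from discounting the regrets. Once the $\alpha_t$ and $\beta_t$ are fixed, so are the iterates. Choosing the $\gamma_t$ then means minimizing a convex function over a polytope of normalized weights.

### 3.2 The Simulation Framework

**The input.** We summarize the agent's choices by

$$W_t=\prod_{u=2}^t\frac1{d_u^+},\qquad S_t=\sum_{u=2}^tW_u<2^t,\qquad Q_t=W_t-W_{t-1}=\frac{W_{t-1}}{(t-1)^{\alpha_t}}.$$

**The program.** A program of width $n$ consists of a rational initial state $z^1\in[0,1]^n$, rational affine maps $f_1,\dots,f_n$, and a designated **alarm coordinate** $*$. Its run is

$$z_j^t=\operatorname{clip}\big(f_j(z^{t-1},S_t)\big),\qquad 2\le t\le T.$$

The run **accepts** if $z_*^t=0$ for all $t$. It **rejects** if, for some $t_0\le T/3$, we have $z_*^t=0$ for $t<t_0$ and $z_*^t=1$ for $t\ge t_0$. A run may do neither.

**Theorem 5.** *For each $n$ there are a game tree $\Gamma_n$ and constants $c,C>0$ with the following property. Given a program of width $n$ and a large $T$ in unary, one can compute in polynomial time utilities in $[-1,1]$ on $\Gamma_n$ such that $E_1\ge c$ and, for every action sequence:*

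*(a) If the run accepts and all $\gamma_t=5$, then $E_T\le CT^{-6}$.*

*(b) If the run rejects, then $E_T\ge cT^{-1/2}$.*

*(c) Suppose two programs differ only in the choice of alarm coordinate, and both alarm coordinates vanish up to time $t$. Then their games have identical iterates and exploitabilities up to time $t$.*

The proof is in Appendix B. Its main obstacle is that the agent can discount the very regrets that carry out the computation. We use the instability of regret matching at small regrets to make some reach probabilities grow by a huge factor in every turn. The information sets reached with these probabilities effectively forget their past, whatever the discounts are, and act as rewritable registers. When the alarm is raised, player 2 starts to oscillate. This hides an improvement of order $T^{-1/2}$ from player 1 for the rest of the run.

## 4 PROGRAMS

We now deduce Theorems 1, 3 and 4. All programs below have width at most an absolute constant $n$. We pad them with unused coordinates and take $\Gamma=\Gamma_n$.

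### 4.1 Building Blocks

**Expressions and timing.** Any fixed expression built from affine maps and clip can be evaluated at every step with constant delay, using one coordinate per clip and copies for synchronization. Delayed copies of $2^{-T}S_t$ make $Q_t=S_t-2S_{t-1}+S_{t-2}$ available as an affine function of the state.

A counter holding $t/T$, with thresholds on it, supplies the indicator of any chosen time interval. Subtracting a large multiple of the complementary indicator forces a coordinate to zero outside that interval. Together with a running sum $Z\leftarrow\operatorname{clip}(Z+\cdot)$, this lets a coordinate stay at zero until a chosen time and then hold a computed value in $[0,1]$.

**Reading digits.** Let $m=\lfloor T/25\rfloor$ and $3\le s\le m$. A program can set $u_s=2^{-m}S_s\in[0,1]$ and then iterate the tent map

$$u_{t+1}=\operatorname{clip}(2u_t)-\operatorname{clip}(2u_t-1)=2\operatorname{dist}(u_t,\mathbb Z).$$

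For $0\le j<m$ this gives, by time $7m$,

$$u_{s+2m+1+4j}=2\operatorname{dist}(16^j\,2^mS_s,\mathbb Z).\tag{2}$$

Fix the earlier actions and let $\alpha_s$ range over $[1,5]$. Then $S_s$ covers an interval of length

$$W_{s-1}\big((s-1)^{-1}-(s-1)^{-5}\big)\ge\tfrac1{2T}\ge2^{-m}.$$

So the fractional part of $2^mS_s$ can be chosen freely. By taking its hexadecimal digits from $\{0,8\}$, the agent can make each of the $m$ values (2) at most $\frac18$ or at least $\frac78$, as it wishes. Since $d_2^+=\frac12$ always, $S_3$ depends on $\alpha_3$ alone.

### 4.2 Hardness of Optimal Discounting

*Proof of Theorem 1.* Exact Cover is NP-complete even if each element lies in at most three sets (Garey & Johnson, 1979, problem SP2). Given such sets $A_1,\dots,A_N\subseteq\{1,\dots,b\}$, put

$$a_i=\sum_{e\in A_i}4^{-e},\qquad a^*=\sum_{e=1}^b4^{-e}.$$

No carries occur in base 4. Hence a subfamily sums to $a^*$ if it is an exact cover, and otherwise misses $a^*$ by at least $4^{-b}$. Let $J\ge4(b+N)$ be a multiple of 4, and set $m=NJ$, $T=25m$ and $t_i=2m+4+(i-1)J$.

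On numbers in $[0,1)$ with base-4 digits in $\{0,1\}$, the map $v\mapsto4\operatorname{clip}(v)-\operatorname{clip}(6v-\frac12)$ removes the first digit, and the second clip equals that digit. We store two such numbers in the initial state. The first produces values $v_t\in[0,\frac13]$ with $v_{t_i}\in[a_i,a_i+4^{-J}]$. The second produces the indicator $\chi_t$ of $\{t_1,\dots,t_N\}$.

Given an affine function $g_t$ of the state, a *verifier* accumulates

$$Z=\operatorname{clip}\sum_t\operatorname{clip}\big(v_t+\operatorname{clip}(g_t)+\chi_t-2\big),$$

$$Y=\operatorname{clip}\sum_t\operatorname{clip}\big(\operatorname{clip}(g_t+1)-\operatorname{clip}(g_t-1)+\chi_t-1\big).$$

Only the times $t_i$ contribute. After $t_N$ it outputs

$$\operatorname{clip}\Big(Y+\operatorname{clip}\big(4^{b+1}(Z-a^*)-1\big)+\operatorname{clip}\big(4^{b+1}(a^*-Z)-1\big)\Big).$$

If some $g_{t_i}$ lies in $[0,1]$, then $Y=1$ and the output is 1. Otherwise call $A_i$ *selected* when $g_{t_i}>1$. Then $Z$ is the clipped sum of the selected $a_i$, up to an error of $N4^{-J}\le4^{-b-2}$. So the output is 1 unless the selected sets form an exact cover. If they do, and no $g_{t_i}$ lies in $(-1,2)$, the output is 0.

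We run two verifiers. The first has $g_t=8u_t-3$, where $u_t$ reads the digits of $S_3$. The second has $g_t=T^2Q_t-2$. If their outputs are $o_1,o_2$, the alarm is zero before time $\lfloor T/3\rfloor$ and $\operatorname{clip}(o_1+o_2-1)$ from then on.

If there is no exact cover, every run rejects. Suppose there is one. By (2), some constant $\alpha\in[1,5]$ makes the first verifier select it, with every $g_{t_i}\le-2$ or $\ge4$. For the second verifier, take all $\alpha_t\in\{1,5\}$, so that $1\le W_{t-1}\le t-1$. Then $\alpha_{t_i}=1$ gives $g_{t_i}\ge T-2$, and $\alpha_{t_i}=5$ gives $g_{t_i}\le T^2(2m)^{-4}-2\le-1$. So this verifier too can be made to select the cover. In both cases the run accepts, and Theorem 5 gives the gap.

Finally, a schedule with $E_T<cT^{-1/2}$ is not rejected. One verifier therefore has no $g_{t_i}$ in $[0,1]$ and selects an exact cover. Computing the $g_{t_i}$ to accuracy $\frac14$ takes polynomial time and recovers that cover. □

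### 4.3 The Number of Training Games

*Proof of Theorem 3.* (a) For $3\le s\le k+2$ and $0\le j<m$, consider the program that computes the value $u$ in (2) and then holds $\operatorname{clip}(4u-1)$ and $\operatorname{clip}(3-4u)$ in two coordinates. Let $G(s,j,0)$ and $G(s,j,1)$ be the games that use the first and the second as the alarm. The first accepts if $u\le\frac18$, and the second accepts if $u\ge\frac78$. For every $u$, at least one rejects.

Fix a policy and its random seed. By Theorem 5(c) and induction, it takes the same actions in these two games up to iteration $s$. It thus produces the same $u$ in both, and is rejected in at least one.

Draw independent fair bits $B_{sj}$, and let $\mathcal D_B$ be uniform on the $km\ge kT/30$ games $G(s,j,B_{sj})$. Choosing $\alpha_3,\dots,\alpha_{k+2}$ in order as in Section 4.1 gives one schedule that all these games accept. We set the other $\alpha_t$ equal to $\alpha_3$, and $(\beta_t,\gamma_t)=(0,5)$.

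With probability at least $0.9$, the index $(s,j)$ of the test game does not occur in training. In that case $B_{sj}$ is independent of the learned policy, which is then rejected with probability at least $\frac12$. Averaging over $B$ gives a fixed $B$ with rejection probability at least $0.45$.

(b) A class with $p$ real parameters, whose membership test uses $\tau$ arithmetic operations and comparisons, has VC dimension $O(p\tau)$ (Goldberg & Jerrum, 1995). Parametrize a schedule by the $O(T)$ numbers $d_t^+,d_t^-,w_t$. On a fixed tree, comparing $E_1/E_T$ with a threshold takes $O(T)$ operations. The normalized reward is a nondecreasing function of this ratio, so its pseudo-dimension is $O(T^2)$. For a $[0,1]$-valued class of pseudo-dimension $D$, $O((D+\log(1/\delta))/\varepsilon^2)$ samples estimate all means within $\varepsilon/3$ with probability $1-\delta$ (Li et al., 2001). It suffices to select a schedule whose empirical reward is within $\varepsilon/3$ of the best. □

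### 4.4 Comparison to Fixed Schemes

*Proof of Theorem 4.* Let the alarm hold $\operatorname{clip}\big(10^4(Q_6-Q_5/10)\big)$. For constant $\alpha\in[0,5]$ we have $Q_5\ge4^{-5}$ and $Q_6\ge(4/5)^5Q_5$, so the run rejects. The stated schedule has $Q_5=1$ and $Q_6=5^{-4}$, so its run accepts. □

## 5 CONCLUSION

Dynamic discounting can improve the rate of CFR from $T^{-1/2}$ to $T^{-6}$, but finding such an improvement is NP-hard and can require $\Theta(T^2)$ training games. Any general guarantee for a learned discounting scheme must therefore use more about the games than the size of their trees.

These are worst-case statements for alternating updates in exact arithmetic. The utilities depend on the horizon, and the quadratic sample bound uses the continuity of the action space. We leave open which properties of poker-like games make the learning problem easy in practice.

## A Games from Payoff Formulas

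We specify a game by listing each player's information sets and giving a formula $U(x,y)=\sum_{p,q}c_{pq}x(p)y(q)$. Each information set is a *root* or follows one action of the same player. The indices $p,q$ range over the players' action sequences, including the empty ones.

Every such formula defines a game with perfect recall. Chance secretly draws a uniform pair $(p,q)$. Player 1 acts at the information sets along $p$ until completing $p$ or deviating from it. Player 2 then does the same along $q$. Each player sees only their own information sets and actions. The utility is $c_{pq}$ if neither deviates, and zero otherwise. The tree does not depend on the coefficients.

Up to a common positive factor, the expected utility is $U$. The counterfactual value of action $a$ at $I$ is, up to the same factor, the coefficient of the sequence $Ia$ in its owner's payoff, plus the expected values at the information sets following $Ia$. We call this the *value* of $a$. It does not depend on the owner's probability of reaching $I$. Positive scaling leaves the iterates unchanged, so we work with $U$ directly and rescale at the end.

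## B Proof of Theorem 5

Constants in $O(\cdot)$ depend only on $n$. Let the integer $L\ge2$ bound the sum of the absolute coefficients of each $f_j$, including its constant term. For a sufficiently large integer $C_1=C_1(n)$, put

$$h=(2L)^{-C_1T},\qquad\theta=h^{5T},\qquad\epsilon=\frac1{16\lceil\sqrt T\rceil}.$$

**The information sets.** There are four blocks $B_i$, indexed modulo 4. Player 1 owns the odd blocks and player 2 the even ones. Block $B_i$ contains:

- a root, the *valve*, with actions (off, on, dummy), where on has probability $\lambda_i$;
- after on, $n$ *registers* with actions (one, zero, reset) and probabilities $(z_{ij},z'_{ij},q_{ij})$;
- after on, for odd $i$ only, a *sensor* with actions (up, rest, dummy), where up has probability $hs_i$.

Player 2 also has a root, the *signal*, with actions (idle, $+$, $-$). The last two have probabilities $y_+,y_-$. Player 1 has a root, the *entry*, with actions (out, in). After in comes the *guess*, with actions ($+$, $-$, safe) and probabilities $(p_+,p_-,p_0)$.

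**The payoff.** Let $F_{ij}=f_j(z_i,s_i)$ for odd $i$, and $F_{ij}=z_{ij}$ for even $i$. The formula $U_0$ is the sum of the following zero-sum payments. For each $i$, the owner of $B_{i+1}$ receives

$$\lambda_i\lambda_{i+1}\Big(1-\theta\sum_jq_{ij}+\theta h\sum_j\big[z_{i+1,j}F_{ij}+z'_{i+1,j}(1-F_{ij})\big]\Big).\tag{3}$$

Player 2 receives

$$\theta^2\lambda_1\big[z_{1*}y_+-(1-z_{1*})(y_++y_-)\big]+\theta^2\lambda_3\big[z_{3*}y_--(1-z_{3*})(y_++y_-)\big].\tag{4}$$

Player 1 receives

$$\theta h^2(\lambda_1s_1+\lambda_3s_3)+x_{\rm in}\big[(y_+-y_-)(p_+-p_-)+\epsilon(y_++y_-)(p_0-\tfrac34)\big]+x_{\rm d}(y_++y_-),\tag{5}$$

where $x_{\rm d}$ is the probability of dummy at the valve of $B_1$. Finally, each player pays twice the sequence-form probability of each of their dummy actions. All terms are affine in each sequence-form strategy, with coefficients $O(1)$.

**The first iteration.** Lemma 1 below turns $U_0$ into the final formula $U$, in which the regrets $R^1$ are as follows.

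| Information set | $R^1$ |
|---|---|
| valve of $B_2$ | $(h,\ h^{4T+1},\ -h-h^{4T+1})$ |
| other valves | $(h,0,-h)$ |
| register $j$ of $B_2$ | $\theta^2(z_j^1,\ 1-z_j^1,\ -1)$ |
| other registers | $\theta^2(-1,-1,2)$ |
| sensors | $\theta(0,1,-1)$ |
| signal | $\theta^3(2,-1,-1)$ |
| entry | $(1,-1)$ |
| guess | $(0,0,0)$ |

That lemma adds one root for each player, with a *live* action of probability $\mu$ for player 1 and $\nu$ for player 2. We choose its constant $K$ to depend only on $n$. All coefficients are then $O(1)$ and have polynomially many bits.

*Proof of Theorem 5.* By Lemma 1, $U\le U_0$ when $\nu=0$, and $U\ge U_0$ when $\mu=0$. Also $\partial_\nu U\ge1$, which gives $E_1\ge\frac14$.

(a) Let $t\ge3$. By Lemmas 1, 3 and 4, the profile $(x^t,y^t)$ has $\mu=\nu=x_{\rm in}=0$, an idle signal, no dummy actions, and all $\lambda_i\le h^4$. Inspecting the payments gives $U(x,y^t)\le O(h)$ and $U(x^t,y)\ge-O(h)$ for all $x,y$. With $w_t=t^5$, it follows that

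$$E_T\le O(h)+O\Big(\frac{w_1+w_2}{\sum_tw_t}\Big)=O(T^{-6}).$$

(b) If player 2 switches both valves off, stays idle and sets $\nu=0$, then $U\le O(h)$. So $\min_yU(\bar x^T,y)\le O(h)$. If player 1 switches both valves off, plays in and safe, and sets $\mu=0$, then $U\ge\frac\epsilon4(y_++y_-)$. The weights are nondecreasing, so Lemma 4 gives $\bar y^T_++\bar y^T_-\ge\frac13$. Hence $2E_T\ge\epsilon/12-O(h)$.

(c) Let $V(x,y)$ be the difference between the two versions of $U_0$. It comes only from (4), and vanishes when the signal is idle or $\lambda_1=\lambda_3=0$. By (6), the two versions of $U$ differ by $V(x,y)-2\nu V(x,y^1)$. For every $x$, this vanishes at $y=y^1$, and at every $y$ with an idle signal and $\nu=0$. Moreover, it depends on $y$ only through the signal and $\nu$.

By Lemmas 1 and 4, $y^2,\dots,y^t$ are idle with $\nu=0$ in both games. Induction shows that the iterates agree, and so do player 1's best-response values.

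Player 2's best response to an average strategy has $\nu=0$, because $\partial_\nu U\ge1$. It is also idle. Indeed, $x^1$ has weight at least $T^{-6}$, and against $x^1$ the payment (5) charges $\frac13-\frac5{24}\epsilon$ for leaving idle. The later iterates have $x_{\rm in}=x_{\rm d}=0$, and all remaining incentives at the signal are $O(\theta^2)$. So player 2's best-response values agree too. □

**Lemma 1.** *Let $U_0$ be a formula, and let each information set have a vector $\hat R(I)$ with zero sum. Let $\hat x$ be the strategy that regret matching derives from $\hat R$, and put*

$$\Phi(x)=\langle x,\hat R\rangle-U_0(x,y^1),\qquad\Psi(y)=-\langle y,\hat R\rangle-U_0(\hat x,y).$$

*Give each player a new root with actions (live, dead), with live probabilities $\mu$ and $\nu$. For $K\ge2\max|\Phi|+4\max|\Psi|+1$, define*

$$U=U_0+2\nu\,\Phi(x)+2\mu\big(\Psi(y)-\Psi(y^1)\big)+K(\nu-\mu+2\mu\nu).\tag{6}$$

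*Then $\partial_\nu U\ge1$ everywhere, and $\partial_\mu U\le-1$ where $\nu=0$. We have $\nu=0$ in $y^t$ for $t\ge2$, and $\mu=0$ in $x^t$ for $t\ge3$. The original information sets have $R^1=\hat R$, and from iteration 2 on they are updated as in $U_0$.*

*Proof.* The derivative bounds follow from the choice of $K$. In turn 1, player 1 faces $U(x,y^1)=\langle x,\hat R\rangle+K/2$. Each $\hat R(I)$ has mean zero under uniform play, so $r^1=\hat R$. Thus $x^2$ is $\hat x$ with $\mu=\frac12$. In turn 2, the part of $U$ that depends on player 2's original information sets is $-\langle y,\hat R\rangle$, so again $r^1=\hat R$. Dead is strictly better for player 2 in every turn, and for player 1 from turn 3 on. Each plays it purely thereafter, and the added terms vanish from the opponent's values at the original information sets. □

**Lemma 2.** *Consider an information set with three actions and $\|R^{t-1}\|_\infty\le\delta\rho$, where $\rho>0$ and $\delta\le1/12$. Suppose that, up to a common shift, its values are within $\delta\rho$ of $\rho$ for action $a$ and of $0$ for the others. Then $\sigma^{t+1}(a)\ge1-O(\delta)$. If $\sigma^t(a)\ge\frac12$, then $\sigma^{t+1}(a)=1$.*

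*Proof.* Take $\rho=1$. We have $r^t(a)\ge[1-\sigma^t(a)-2\delta]^+$, and $r^t(b)\le2\delta-\sigma^t(a)$ for $b\ne a$. If $\sigma^t(a)\ge\frac12$, then $R^{t-1}(a)>0$, so $R^t(a)>0>R^t(b)$. Otherwise $R^t(a)\ge\frac12-3\delta$ and $R^t(b)\le3\delta$. □

**Lemma 3.** *For every action sequence and $2\le k\le2T$, the following hold after turn $k$. No dummy action is played. We have $\lambda_{k-2}=0$ and $\lambda_k=\ell_k$, where*

$$h^{4T}/2\le\ell_k\le h^4,\qquad\text{and}\qquad\frac1{4h}\le\frac{\ell_k}{\ell_{k-1}}\le\frac1{h^2}\quad\text{for }k\ge3.$$

*Moreover, $|z_{kj}-z_j^{\lfloor k/2\rfloor}|\le\sqrt h$ for every $j$.*

*Proof.* The table gives the case $k=2$, with $\ell_2\le h^{4T}$. The bounds on $\ell_k$ will follow from those on the ratios. Consider turn $k\ge3$. The mover owns $B_k$ and $B_{k-2}$. The opponent has $\lambda_{k+1}=0$ and $\lambda_{k-1}=\ell:=\ell_{k-1}$. Note that $\theta L\le h^2\ell$.

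*Valves.* Off has value 0. On has value $\ell(1+O(h))$ in $B_k$ and $-\ell(1+O(h))$ in $B_{k-2}$. Dummy has value at most $-1$, so its regret stays negative. The regret of off starts at $h$, is at most halved in each iteration, and has increments of size at most $2h^8$. It therefore stays in $[2^{-T}h,2h]$.

By geometric growth, the old regret of on is $O(h\ell)$. Its new regret is thus negative in $B_{k-2}$ and equals $\ell(1+O(h))$ in $B_k$. This gives $\lambda_{k-2}=0$ and

$$\frac{\ell}{4h}\le\ell_k\le\frac{2^{T+1}\ell}{h}\le\frac{\ell}{h^2}.$$

*Sensors.* Let $k=2t-1$. Up has value $\theta h+O(\theta L\ell)=\theta h(1+O(h))$, rest has value 0, and dummy has value $-2$. While the first two regrets are nonnegative, they satisfy $W_tR^t=R^1+\sum_{u=2}^tW_ur^u$. Inductively, up has had probability at most $2^{T+1}h$ since iteration 2. Hence

$$W_tR^t(\text{up})=\theta hS_t\big(1+O(2^Th)\big),\qquad W_tR^t(\text{rest})=\theta\big(1-O(4^Th^2)\big).$$

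So both sensors have $s_i=S_t+O(4^Th)$, which continues the induction. In particular, $|F_{ij}|\le2^{T+1}L$.

*Registers.* The mover's registers started with regrets $O(\theta^2)$. In an earlier turn $k'$ with $3\le k'\le k-2$, their values were $O(\theta\ell_{k'-1})$. So their old regrets are $O(\theta h^2\ell)$.

By (3) and (4), a register of $B_{k-2}$ now has values $\theta\ell\big((0,0,1)+O(Lh)\big)$. By Lemma 2, it moves to reset with probability $1-O(Lh)$.

Each register of $B_k$ is already in that state, either initially or from turn $k-2$. With $F=F_{k-1,j}$, register $j$ has values $\theta h\ell\big((F,1-F,0)+O(h)\big)$. Its new regrets are therefore

$$\theta h\ell\big((F,1-F,0)+O(2^TL^2h)\big).$$

Since $[F]^++[1-F]^+\ge1$, regret matching gives $z_{kj}=\operatorname{clip}(F)+O(2^TL^2h)$.

Thus odd turns copy the state and even turns perform one step of the program. The largest error $e_k$ satisfies $e_2=0$ and $e_k\le Le_{k-1}+O(4^TL^2h)$, with constants independent of $k$. The choice of $h$ gives $e_k\le\sqrt h$. □

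**Lemma 4.** *If $z_*^1=\dots=z_*^t=0$, then iterates $2,\dots,\min(t+2,T)$ have an idle signal and $x_{\rm in}=0$. If the run rejects at time $t_0$, then $y_+^t+y_-^t\ge1-O(\sqrt h)$ for all $t_0+2\le t\le T$.*

*Proof.* Suppose that $x_{\rm in}=0$ has held since iterate 2. In turn $2t$, the signal is then driven by (4) alone. When $z_*^{t-1}\in\{0,1\}$, Lemma 3 lets us apply Lemma 2 with $\rho=\theta^2\ell_{2t-1}$ and $\delta=O(\sqrt h)$. While the alarm is zero, the signal stays exactly idle. Once the alarm is one, $y^{t+1}$ puts probability $1-O(\sqrt h)$ on $+$ and $-$ alternately.

The entry stays at out as long as in has nonpositive value. While the signal is idle, this value is zero, and the guess keeps zero regrets. That proves the first claim.

For the second claim, let $t\ge t_1=t_0+2$. Put $\xi_t=|y_+^t-y_-^t|=1-O(\sqrt h)$ and $\epsilon_t=\epsilon(y_+^t+y_-^t)\in[\epsilon/2,\epsilon]$. Shift the values of the guess up by $\frac34\epsilon_t$. Then one sign, the *winner*, has value $\xi_t$. The other, the *loser*, has value $-\xi_t$, and safe has value $\epsilon_t$. Winner and loser swap in every iteration.

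Let $v_t$ be the expected shifted value. It suffices to prove by induction that $v_t\le\frac34\epsilon_t$. Uniform play gives $v_{t_1}=\epsilon_{t_1}/3$. Assume the bound through iteration $t$, and write $P^t=[R^t]^+$ for the guess.

*The last winner is essentially ahead.* Let $D_t$ be the winner's regret minus the loser's after iteration $t$. The map $\phi_t$ is nondecreasing and 1-Lipschitz, so $D_t=2\xi_t-\kappa_tD_{t-1}$ for some $\kappa_t\in[0,1]$. The distance of $D_t$ from $[0,2]$ thus grows by $O(\sqrt h)$ per iteration, and

$$D_t\ge-O(T\sqrt h).\tag{7}$$

*The regret norm grows.* Inductively, the last winner has nonnegative regret. So the new loser ends with regret at least $-1-\epsilon$. One iteration later this action is the winner. Its negative part is multiplied by at most $\frac12$, and it gains at least $1-\epsilon-O(\sqrt h)$. Therefore the winner's coordinate of $P^t-d_t^+P^{t-1}$ is at least $\frac14$. This also holds at $t_1$, where the old regrets are zero, and it maintains the inductive hypothesis on the winner. By (1),

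$$\langle P^{t-1},P^t-d_t^+P^{t-1}\rangle\ge\langle P^{t-1},r^t\rangle=0.$$

Hence $\|P^t\|_2^2\ge(d_t^+)^2\|P^{t-1}\|_2^2+\frac1{16}$. Multiplying by $W_t^2$, summing and applying Cauchy–Schwarz gives

$$\|P^t\|_1\ge\frac14,\qquad W_t\|P^t\|_1\ge\frac1{4\sqrt T}\sum_{u=t_1}^tW_u.\tag{8}$$

*Safe does not stand out.* Its instantaneous regret is $\epsilon_t-v_t\ge0$, so its regret stays nonnegative. Let

$$M_t=R^t(\text{safe})-\tfrac12\big(R^t(+)+R^t(-)\big).$$

Since $d_t^-\le d_t^+$, we have $\phi_t(a)\ge d_t^+a$ for all $a$. Therefore $M_t\le d_t^+M_{t-1}+\epsilon$. By (8),

$$W_tM_t\le\epsilon\sum_{u=t_1}^tW_u\le\tfrac14W_t\|P^t\|_1.$$

The next strategy thus satisfies $p_0-\frac12(1-p_0)\le\frac14$, that is, $p_0\le\frac12$. By (7) and (8), it favors the next winner over the next loser by at most $O(T\sqrt h)$. Hence

$$v_{t+1}\le O(T\sqrt h)+\tfrac12\epsilon_{t+1}\le\tfrac34\epsilon_{t+1}.\qquad\square$$

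## C Proof of Theorem 2

*Proof.* Take a 3-SAT formula with $n$ variables and $m$ clauses. Put $T=2n+6$ and $\delta=1/(100(n+m))$.

A *switch* is a root with actions $\pm$, whose *state* is $\sigma(+)-\sigma(-)$. To *drive* it by an affine function of the opponent's strategy, we pay its owner that function times the state. The state is zero as long as the two actions have had equal values. At the first turn where the values differ, it becomes the sign of the difference.

**Timers.** Put $\tau_0=1$. For $1\le k\le2T-2$, give the mover of turn $k$ a switch $\tau_k$ driven by $(2T-k)\tau_{k-1}$. Its net drive, including the payment to its successor, is zero before turn $k$ and at least 1 afterwards. The terms below change this drive only after turn $k$, and by less than 1. So $\tau_k$ jumps from 0 to 1 in turn $k$ and stays there.

**Inputs.** Player 1 has a root with actions (off, on) and receives $\delta\lambda(5\tau_{2T-8}-1)$, where $\lambda$ is the probability of on. For variable $i$, let $t=n+2+i$. After on, add an information set with probabilities $(p_1,p_2,p_3)$ that earns

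$$\delta\lambda\big[(\tau_{2t-4}-\tau_{2t-2})(p_1-p_3)+(\tau_{2t-2}-\tau_{2t})(p_2-p_3)\big].$$

It has $R^{t-1}=\delta(1,0,-1)$ and $[R^t]^+=\delta(d_t^+,1,0)$, so it stores $p_1/p_2=d_t^+$. Its expected value is zero in both iterations, and its values vanish at other times until it is read. Therefore $\lambda=0$ after turn 1, the regret of on stays above $-2\delta$, and $\lambda$ becomes positive in turn $2T-7$.

**Gates.** Five layers of switches belong to the movers of turns $2T-6,\dots,2T-2$. All their drives are multiplied by $\delta$.

1. Each variable has two switches, one per literal, driven by $\lambda\big(p_1-(1-\frac1{3T})p_2\big)$ and $\lambda\big((1-\frac1{2T})p_2-p_1\big)$.
2. Each first-layer state $\ell$ drives a switch by $2\ell-\tau_{2T-6}$. This turns a zero into $-1$.
3. Each clause has a switch driven by the sum of its three literals from layer 2, plus $2\tau_{2T-5}$.
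4. One switch is driven by the sum of the clause states, minus $(m-1)\tau_{2T-4}$.
5. A last switch $\omega$ is driven by the negative of that switch's state.

Each gate has zero drive before its turn, and its successors still have state zero during that turn. They read it in the next turn, before it can change. So the layers evaluate the formula exactly.

We obtain $\omega=0$ in $y^1,\dots,y^{T-1}$. In $y^T$, $\omega=-1$ if every clause contains a literal with positive state, and $\omega=1$ otherwise. Opposite literals are never both positive. The choices $\alpha_t=5$ and $\alpha_t=1$ make the first and the second literal positive, respectively.

**Output.** Let $\eta=T^{-6}$, and scale all payments so far by an inverse polynomial so that their total magnitude is at most $\eta$. Add a root (out, in) that pays player 1 the amount $x_{\rm in}(\omega-\eta)$. Then $x_{\rm in}=0$ in $x^2,\dots,x^T$, so the gates are undisturbed.

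If the formula is unsatisfiable, the average of $\omega$ is at least $1/T$, and $2E_T\ge1/T-3\eta$. If it is satisfiable, a satisfying schedule with $\gamma_t=5$ has a negative average of $\omega$ and $\bar x_{\rm in}=O(T^{-6})$, so $E_T=O(T^{-6})$. Clearing the polynomially bounded common denominator and applying Appendix A multiply both bounds by the same known factor. □

## D Proof of Proposition 1

*Proof.* We follow Brown & Sandholm (2019) and Burch et al. (2019). Here $w_t=t$ and $tR^t\ge(t-1)R^{t-1}+tr^t$, so $\sum_ttr^t\le TR^T$. By (1), $\|[R^T]^+\|_2^2\le T|\mathcal A|\Delta^2$. The CFR decomposition states that

$$U(x,y^t)-U(x^t,y^t)=\sum_Ix(I)\langle\sigma_x(I),r^t(I)\rangle,$$

where $x(I)$ is player 1's probability of reaching $I$ under $x$, and $\sigma_x(I)$ is the local strategy of $x$. The same holds for player 2. So the two weighted regrets sum to at most $T\Delta|\mathcal I|\sqrt{|\mathcal A|T}$.

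Monotonicity of $[\cdot]^+$ and (1) give $\langle[R^t]^+,r^t\rangle\ge0$. If $[R^t]^+=0$, then (1) forces $[R^{t-1}]^+=0$, and the local strategy stays uniform. The decomposition thus gives $U(x^{t+1},y^t)\ge U(x^t,y^t)$. Consequently,

$$\max_x\sum_ttU(x,y^t)-\min_y\sum_ttU(x^{t+1},y)\le T\Delta|\mathcal I|\sqrt{|\mathcal A|T}.$$

Replacing $x^{t+1}$ by $x^t$ changes the second sum by at most $T\Delta$. Dividing by $T(T+1)$ proves the claim. □

## E Related Work

Our question belongs to data-driven algorithm design (Gupta & Roughgarden, 2017). The closest work we know is Sharma (2026), which studies the complexity of configuring integer programming, clustering and learning algorithms. It also shows that $H$-step learning-rate schedules fat-shatter $\Omega(H^2)$ objectives with $O(H)$ affine boundaries. Agarwal et al. (2021) build a nonconvex "combination lock" for learning-rate schedules. These two constructions shape the objective along the trajectory of the algorithm. Our objective is bilinear and has fixed dimension, so the difficulty has to arise from the solver's dynamics. Our sample lower bound also holds for learners that output arbitrary feedback policies.

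Learning dynamics are known to simulate computation (Chatziafratis et al., 2019; Andrade et al., 2023), and playing optimally against a learner can be NP-hard (Assos et al., 2025). In our setting both players follow the same algorithm in a zero-sum game, and the agent controls only the discounts. Faster rates for predictive variants of regret matching (Zhang et al., 2025; Nguyen et al., 2026) are consistent with our results, because those methods change the update rule.

Several ingredients are borrowed. Our programs are saturated-linear networks, and their base-4 encoding follows Siegelmann & Sontag (1995). Digit extraction is a standard route to capacity lower bounds (Bartlett et al., 1998). The instability of regret matching at small regrets was studied by Farina et al. (2023), and the norm growth in Lemma 4 is a quantitative form of the monotonicity used by Zhang et al. (2025).
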